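# A sharp criterion for bounding the Lagrange multipliers in the range-relaxed iterated Tikhonov Kaczmarz method for linear ill-posed systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *range-relaxed iterated Tikhonov Kaczmarz* (rriTK) method for consistent systems of linear ill-posed equations in Hilbert spaces. Its convergence is known when the Lagrange multipliers are cut off at a fixed level $\lambda_{\max}$. We allow cut-offs that are nondecreasing from cycle to cycle and depend on the noise level $\delta$. We determine exactly which of them guarantee convergence for all systems and all admissible choices of the multipliers. For exact data and cut-offs $\Lambda_l\ge1$ the condition is $\sum_l l^{-1}\Lambda_l^{-1/2}=\infty$. For noisy data and a cut-off $\lambda_{\max}(\delta)\ge1$ it is $\lambda_{\max}(\delta)=o(\log^2\delta)$. Necessity is proved with systems of 14 equations. Under a source condition we also obtain a Hölder rate with exponent proportional to $\lambda_{\max}^{-1/2}$.

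Keywords: ill-posed problems, iterated Tikhonov method, Kaczmarz method, strong convergence

## 1. Introduction

In this article we determine how large the multipliers of the rriTK method of Filippozzi, Rabelo, Boiger and Leitão [6] may be allowed to become.

The *inverse problem* is to recover a solution $x\in X$ of
$$A_ix=y_i,\qquad i=0,\dots,N-1,\tag{1}$$
where $A_i:X\to Y$ are bounded linear operators between real Hilbert spaces. The available data satisfy
$$\|y_i^\delta-y_i\|\le\delta_i .\tag{2}$$
We write $\delta=\max_i\delta_i$ and $\mathbf A=(A_0,\dots,A_{N-1})$. The solution of (1) closest to the initial guess $x_0$ is denoted by $x^\dagger$.

### 1.1. Iterated Tikhonov Kaczmarz type methods

These methods treat the equations cyclically:
$$x_{k+1}=x_k-\lambda_k(I+\lambda_kA_i^*A_i)^{-1}A_i^*(A_ix_k-y_i^\delta),\qquad i=k\bmod N.\tag{3}$$
Constant multipliers were analyzed in [5], and in [2] for the related Levenberg–Marquardt–Kaczmarz method. Remark 3.3 of [2] explains why the usual convergence proof breaks down for multipliers determined by the residual.

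The rriTK method adapts the criterion of [3]. One chooses $\lambda_k$ so that the new residual lies in a prescribed range, and then cuts it off at a fixed $\lambda_{\max}$. With this cut-off, convergence for exact data and semi-convergence are proved in [6, theorems 3.2 and 4.4]. Remark 2.2 of [6] suggests that the cut-off is immaterial for noisy data, since the iteration stops in any case.

### 1.2. The main result

We use in cycle $l=1,2,\dots$ a cut-off $\Lambda_l=\Lambda_l(\delta)\in[1,\infty]$, nondecreasing in $l$, and set
$$H(\delta):=\sum_{1\le l\le\delta^{-2}}\frac1{l\sqrt{\Lambda_l(\delta)}} .$$
For $\delta=0$ the sum runs over all $l\ge1$.

**Theorem 1.1.** *Fix the parameters $\tau>1$, $0<p<q<1$ of algorithm 1 below, and cut-offs as above.*

*(a) For exact data, $x_k\to x^\dagger$ for every consistent system (1) with any number of equations, every $x_0$ and every admissible choice of multipliers, if and only if $H(0)=\infty$.*

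*(b) For noisy data, the stopped iterates tend to $x^\dagger$ as $\delta\to0$ for every such system, every $x_0$, all data satisfying (2) and every admissible choice of multipliers, if and only if $H(\delta)\to\infty$ as $\delta\to0$.*

For example, growth like $(\log l\,\log\log l)^2$ is allowed, but growth like $(\log l)^{2+\epsilon}$ is not. For the unchanged algorithm of [6], run with $\lambda_{\max}=\lambda_{\max}(\delta)$, the condition in (b) reads
$$\lambda_{\max}(\delta)=o(\log^2\delta).$$
So the cut-off is not needed for termination, but it does matter for regularization.

Theorems 3.2 and 4.4 of [6] are the case of a constant cut-off. Here $\lambda_{\max}\ge1$ can be arranged by rescaling operators, data and noise levels.

### 1.3. Related ideas

Our sufficiency proof adapts the argument of Jones [8] and Temlyakov [13] for greedy algorithms. For monotone weakness parameters $t_l$, the weak greedy algorithm always converges exactly when $\sum t_l/l=\infty$ [11, 13]. In our setting $\Lambda_l^{-1/2}$ plays the role of $t_l$. Approximate source elements and comparison with a fixed iteration index are also used by Jin [7], for stochastic methods with bounded step sizes.

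For necessity we use the architecture of the divergent products of projections of Paszkiewicz, Kopecká and Müller [9, 10, 12]. A vector is turned in small steps along an orthonormal sequence, by means of separated scales and alternating blocks. Here the order is cyclic, the time available for each turn is limited, and every multiplier must obey the range criterion. Our blocks imitate switched-capacitor circuits. We analyze them with an estimate in the spirit of Brezis and Ekeland [4] and a weighted estimate of Agmon type [1].

### 1.4. Outline of the manuscript

Section 2 presents the method and the basic estimates. Sections 3 and 4 prove sufficiency for exact and noisy data, together with a result on growing multipliers and a convergence rate. Section 5 proves necessity. Section 6 contains conclusions.

## 2. The rriTK method with variable cut-offs

### 2.1. Main assumptions

(A1) System (1) has a solution.

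(A2) $\|A_i\|\le C_A$ for all $i$, where $C_A>0$.

(A3) $1\le\Lambda_1\le\Lambda_2\le\dots\le\infty$.

Either all $\delta_i$ vanish (exact data) or all are positive (noisy data).

### 2.2. Description of the method

Cycle $l$ consists of the steps $k=(l-1)N,\dots,lN-1$.

**Algorithm 1.** Choose $x_0\in X$, $\tau>1$ and $0<p<q<1$. At step $k$ of cycle $l$, let $i=k\bmod N$ and $r_k=A_ix_k-y_i^\delta$.

1. If $\|r_k\|\le\tau\delta_i$, set $\lambda_k=0$.
2. Otherwise the step is called *active*. Choose any $\hat\lambda>0$ with
$$p\|r_k\|+(1-p)\delta_i\le\|(I+\hat\lambda A_iA_i^*)^{-1}r_k\|\le q\|r_k\|+(1-q)\delta_i,\tag{4}$$
and set $\lambda_k=\min\{\hat\lambda,\Lambda_l\}$.
3. Compute $x_{k+1}$ by (3).

The stopping index $k_*$ is the first index of the first cycle without active steps.

Multipliers obtained in this way are called *admissible*. After $k_*$ we continue the sequence as a constant.

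### 2.3. Preliminary results

Put $e_k=x_k-x^\dagger$, $h_k=x_{k+1}-x_k$ and $b_k=A_ix_{k+1}-y_i^\delta$. Then
$$b_k=(I+\lambda_kA_iA_i^*)^{-1}r_k,\qquad h_k=-\lambda_kA_i^*b_k .$$
We write $e^l$ for the error at the start of cycle $l$. In that cycle, $\lambda_{l,i}$ is the multiplier of equation $i$ and $e^{l,i}$ is the error just after its step. Let
$$d_l=\Big(\sum_{k\text{ in cycle }l}\big(\|h_k\|^2+\lambda_k\|b_k\|^2\big)\Big)^{1/2},\qquad S_l=d_1+\dots+d_l .$$
In sections 2–4, $c$ denotes constants depending only on $N,C_A,\tau,p,q$.

**Lemma 2.1.** *At an active step, (4) has a solution, and*
$$\|b_k\|\ge(1+p(\tau-1))\delta_i,\qquad\lambda_k\ge\lambda_{\min}:=\min\{1,(1-q)(1-1/\tau)C_A^{-2}\}.$$
*Moreover, $\|e_k\|$ is nonincreasing and*
$$d_l^2\le c\,(\|e^l\|^2-\|e^{l+1}\|^2).\tag{5}$$
*For noisy data, $k_*$ is finite.*

**Proof.** The argument is that of [6, section 2.3]. The function $\lambda\mapsto\|(I+\lambda A_iA_i^*)^{-1}r_k\|$ is continuous and nonincreasing. It starts at $\|r_k\|$ and tends to $\operatorname{dist}(y_i^\delta,R(A_i))\le\delta_i$. This gives solvability of (4) and, since $\lambda_k\le\hat\lambda$, the bound on $b_k$. The upper inequality in (4) yields $(1+\hat\lambda C_A^2)^{-1}\le q+(1-q)/\tau$, hence $\lambda_k\ge\lambda_{\min}$. Next,
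$$\|e_k\|^2-\|e_{k+1}\|^2=\|h_k\|^2+2\lambda_k\langle b_k,A_ie_{k+1}\rangle\ge\|h_k\|^2+2\lambda_k\|b_k\|(\|b_k\|-\delta_i),$$
which gives monotonicity and (5). A cycle with an active step has $d_l^2\ge\lambda_{\min}\min_i\delta_i^2$. For noisy data there are therefore only finitely many such cycles. □

Let $E:=\lim_k\|e_k\|$. For noisy data, $E=\|x_{k_*}-x^\dagger\|$.

**Proposition 2.2.** *Let $w\in Y^N$ and $f=e_0-\mathbf A^*w$. If $\Lambda_l<\infty$, then*
$$\|e^l\|^2\le\|f\|^2+c\,(\delta+d_l)\big(\|w\|+\sqrt{\Lambda_l}\,S_l\big).\tag{6}$$

**Proof.** After an active step, $\|A_ie^{l,i}\|\le\delta+\lambda_{\min}^{-1/2}d_l$. After an inactive one, $\|A_ie^{l,i}\|\le(\tau+1)\delta$. Since $\|e^{l,i}-e^l\|\le\sqrt N d_l$, we get
$$\|A_ie^l\|\le c\,(\delta+d_l)\quad\text{for all }i.\tag{7}$$
Summing the steps gives $e^l=f+\mathbf A^*v$, where by (A3)
$$\|v\|\le\|w\|+\sum_{k<(l-1)N}\lambda_k\|b_k\|\le\|w\|+\sqrt{N\Lambda_l}\,S_l.$$
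Now use $\|e^l\|^2\le\frac12\|f\|^2+\frac12\|e^l\|^2+\|v\|\|\mathbf Ae^l\|$. □

**Corollary 2.3.** *For every $w\in Y^N$ and every integer $L\geq1$ with $\delta^2L\le1$,*
$$\big(E^2-\|e_0-\mathbf A^*w\|^2\big)\sum_{l=1}^L\frac1{l\sqrt{\Lambda_l}}\le c\,(1+\|e_0\|)(\|w\|+\|e_0\|).\tag{8}$$

**Proof.** Multiply (6) by $1/(l\sqrt{\Lambda_l})$ and sum over the $l\le L$ with $\Lambda_l<\infty$. The left side of (8) is then at most
$$c\sum_{l\le L}(\delta+d_l)\frac{\|w\|+S_l}{l}.$$
Apply the Cauchy–Schwarz inequality, Hardy's inequality $\sum(S_l/l)^2\le4\sum d_l^2$, and the bound $\sum d_l^2\le c\|e_0\|^2$ from (5). □

## 3. Convergence for exact data

**Theorem 3.1 (Convergence for exact data).** *Assume (A1)–(A3), $\delta=0$ and $H(0)=\infty$. Then $x_k\to x^\dagger$.*

**Proof.** Letting $L\to\infty$ in (8) gives $E\le\|e_0-\mathbf A^*w\|$ for all $w$. Since $e_0\in N(\mathbf A)^\perp=\overline{R(\mathbf A^*)}$, we have $E=0$. □

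The same argument shows that large multipliers are harmless unless much smaller ones follow.

**Proposition 3.2.** *Assume (A1), (A2) and exact data. Run (3) with arbitrary positive multipliers, and put*
$$\rho_l=\max_i\max_{j\le l}\frac{\max\{1,\lambda_{j,i}\}}{\lambda_{l,i}}.$$
*If $\sum_l1/(l\sqrt{\rho_l})=\infty$, then $x_k\to x^\dagger$.*

**Proof.** Estimate (5) still holds. Write $e^l=f+\sum_iA_i^*v_i$ as in proposition 2.2. Then
$$\|v_i\|\le\sqrt{\rho_l\lambda_{l,i}}\,(\|w\|+S_l),\qquad\|A_i^*v_i\|\le C_A\|w\|+S_l.$$
Hence
$$\langle A_i^*v_i,e^l\rangle=\langle v_i,A_ie^{l,i}\rangle+\langle A_i^*v_i,e^l-e^{l,i}\rangle\le c\sqrt{\rho_l}\,d_l(\|w\|+S_l).$$
Thus (8) holds with $\rho_l$ in place of $\Lambda_l$, and we conclude as before. □

This covers all nondecreasing multipliers, including the geometric choice used for comparison in [6].

## 4. Convergence for noisy data

**Theorem 4.1 (Semi-convergence).** *Assume (A1)–(A3) and $H(\delta)\to\infty$ as $\delta\to0$. Then $x_{k_*}\to x^\dagger$ as $\delta\to0$, uniformly over the noise levels, the data satisfying (2) and the admissible multipliers.*

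**Proof.** Taking $L=\lfloor\delta^{-2}\rfloor$ in (8) gives
$$\|x_{k_*}-x^\dagger\|^2\le\|e_0-\mathbf A^*w\|^2+\frac{c\,(1+\|e_0\|)(\|w\|+\|e_0\|)}{H(\delta)}.$$
Let $\delta\to0$ and then take the infimum over $w$. □

No stability theorem is needed in this proof. For the original algorithm we also obtain a rate.

**Theorem 4.2 (Convergence rate).** *Assume (A1), (A2), $\Lambda_l\equiv\lambda_{\max}\in[1,\infty)$, $0<\delta\le1$ and $x_0-x^\dagger=\mathbf A^*w$. There are constants $c,c_1$, depending only on $N,C_A,\tau,p,q$, such that*
$$\|x_{k_*}-x^\dagger\|\le c\,(1+\|w\|)\,\delta^{\kappa},\qquad\kappa=\frac1{2c_1\sqrt{\lambda_{\max}}}.$$

**Proof.** For $0<\kappa\le1/4$ and $L=\lfloor1/\delta\rfloor$ put
$$G=\sum_{l\le L}l^{2\kappa-1}\|e^l\|^2,\qquad\Delta^2=\sum_{l\le L}l^{2\kappa}d_l^2.$$
Summation by parts in (5) gives $\Delta^2\le c(\|e_0\|^2+\kappa G)$. Also
$$S_l^2\le4l^{1/4}\sum_{j\le l}j^{3/4}d_j^2,\qquad\sum_{l\ge j}l^{2\kappa-7/4}\le5j^{2\kappa-3/4},$$
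so $\sum_{l\le L}l^{2\kappa-2}S_l^2\le20\Delta^2$. From (6) with $f=0$ and the Cauchy–Schwarz inequality,
$$G\le c\,(1+\Delta)\big(\|w\|+\sqrt{\lambda_{\max}}\,\Delta\big)\le c_1\sqrt{\lambda_{\max}}\,(1+\|w\|^2+\kappa G),$$
with $c_1\ge2$ independent of $\kappa$. The stated choice of $\kappa$ gives $\kappa G\le1+\|w\|^2$. On the other hand, $2\kappa G\ge E^2(\delta^{-2\kappa}-1)$. Together with $E\le\|e_0\|\le c\|w\|$, this proves the claim. □

## 5. Necessity of the criterion

The following theorem completes the proof of theorem 1.1.

**Theorem 5.1.** *Let the cut-offs satisfy (A3).*

*(a) If $H(0)<\infty$, there are a consistent system with $N=14$, an initial guess and admissible multipliers for which the exact-data iterates have no strong limit.*

*(b) Let $0<\delta^{(j)}\to0$ with $\sup_jH(\delta^{(j)})<\infty$. There are a consistent system with $N=14$ and an initial guess with the following property. Along a subsequence, for suitable data with all noise levels equal to $\delta^{(j)}$ and suitable admissible multipliers, $\|x_{k_*}-x^\dagger\|$ stays bounded away from zero.*

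*In both cases $x_0-x^\dagger\in R(\mathbf A^*)$.*

We first prescribe the multipliers and study the linear recursion
$$e_{k+1}=(I+\lambda_kA_i^*A_i)^{-1}e_k,\qquad\|e_0\|=1.\tag{9}$$
Admissibility is verified afterwards.

The construction involves large constants $R,c_0$, a small constant $\eta\in(0,1)$ and a large integer $m_0$. They are fixed in this order and depend only on $p,q$. The letter $C$ and the $O$-symbols denote constants that depend only on $p,q$, possibly through $R$ and $c_0$, but not on $\eta$ or $m_0$.

### 5.1. An estimate with test vectors

**Lemma 5.2.** *Let (9) hold with positive multipliers, and let $g_l\in X$ satisfy $g_{l+1}-g_l=\sum_iA_i^*J_{l,i}+\zeta_l$. Then*
$$|\langle e^L,g_L\rangle-\langle e^1,g_1\rangle|\le(N+2)\sqrt{\mathcal S}+\sum_{l<L}\|\zeta_l\|,$$
*where*
$$\mathcal S=\sum_{l<L}\sum_i\Big(\lambda_{l,i}\|A_ig_l\|^2+\lambda_{l,i}^{-1}\|J_{l,i}\|^2+\|A_i^*J_{l,i}\|^2\Big).$$

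**Proof.** The difference $\langle e^{l+1},g_{l+1}\rangle-\langle e^l,g_l\rangle$ equals
$$\sum_i\Big(\langle A_ie^{l,i},J_{l,i}-\lambda_{l,i}A_ig_l\rangle+\langle e^{l+1}-e^{l,i},A_i^*J_{l,i}\rangle\Big)+\langle e^{l+1},\zeta_l\rangle .$$
From (9), $\sum_k(\|h_k\|^2+2\lambda_k\|A_ie_{k+1}\|^2)\le1$. In particular $\sum_{l,i}\|e^{l+1}-e^{l,i}\|^2\le N^2$. Sum over $l$ and apply the Cauchy–Schwarz inequality. □

### 5.2. The operators

The basic element is a *switch*: two functionals $\varphi-\psi$ and $\psi$ placed in different equations. Informally, if these equations alternately receive a large multiplier at high frequency, the switch enforces $\langle\varphi,u\rangle=0$. At low frequency it has little effect. Frequencies thus allow a few equations to address many constraints.

For $n\ge m_0$ put
$$M_n=\lceil n^{2/3}\rceil,\qquad P_n=M_n^2,\qquad B_n=P_n^2.$$
We omit the subscript when it is clear. Note that $\sum1/P_n<\infty$ and $B_n^{2M_n+3}=2^{o(n)}$. We require $\sum_{n\ge m_0}1/P_n\le\eta/4$.

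Let
$$I_n=\{(1,j):1\le j<M\}\cup\{(2,j):1\le j\le M\}.$$
Give $\iota=(d,j)$ the weight $\omega_\iota=M^{-d}$, so that $\sum_\iota\omega_\iota=1$. Put
$$V_n=\Big\{v\in\mathbb R^{I_n}:\sum_\iota\sqrt{\omega_\iota}\,v_\iota=0\Big\}.$$
The switches of level $n$ are the elements of $\Sigma_n=I_n\times\{+,-\}$. The switch $\sigma=((d,j),\pm)$ has weight $\omega_\sigma=M^{-d}$ and belongs to the *group* $(d,\pm)$. There are four groups. Its *rank* is $\rho(\sigma)=j$ for the sign $+$, and $\rho(\sigma)=M+1-j$ for the sign $-$.

Define the Hilbert sum
$$U=\bigoplus_{n\ge m_0}\big(\mathbb Ra_n\oplus V_n\oplus\mathbb R^{\Sigma_n}\big),\qquad\|a_n\|=1.$$
Its $n$th summand is called level $n$. If $u\in U$ has components $v\in V_n$ and $z\in\mathbb R^{\Sigma_n}$, define $\varphi_\sigma,\psi_\sigma\in U$ for $\sigma\in\Sigma_n$ by
$$\begin{aligned}\langle\varphi_{(\iota,+)},u\rangle&=\sqrt{\omega_\iota}\langle a_n,u\rangle-Bv_\iota,\\ \langle\varphi_{(\iota,-)},u\rangle&=-\sqrt{\omega_\iota}\langle a_{n+1},u\rangle-Bv_\iota,\\ \langle\psi_\sigma,u\rangle&=B^{\rho(\sigma)+1}z_\sigma.\end{aligned}$$
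The $\psi_\sigma$ are orthogonal to each other and to all $\varphi_{\sigma'}$. Also $\|\varphi_\sigma\|\le2B$.

Let $1\le Q_n\le P_n$ be numbers, specified in section 5.5, such that $\theta_n:=2^{-n/2}/Q_n$ is nonincreasing. Let $\Gamma$ and $\Theta$ multiply level $n$ of $U$ by $2^{-n/2}$ and $\theta_n$, respectively. We define 13 operators on $U$.

- *First kind* ($i=1,\dots,8$), one for each choice of a group and a parity:
$$D_iu=\big((2^{-n/2}\langle\varphi_\sigma-\psi_\sigma,u\rangle)_{n,\sigma},\ \Theta u\big).$$
Here $n$ has the given parity and $\sigma\in\Sigma_n$ lies in the given group.
- *Second kind* ($i=9,\dots,12$), one for each group, with all $n$:
$$D_iu=\big((2^{-n/2}\langle\psi_\sigma,u\rangle)_{n,\sigma},\ \Theta u\big).$$
- $D_{13}=c_0\Gamma$.

Their target spaces $Z_i$, equal to $\ell^2\oplus U$ or $U$, are also graded by levels. Put $Z=\bigoplus_iZ_i$ and $D=(D_1,\dots,D_{13})$. For $m_0$ large,
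$$D\text{ maps level }n\text{ into levels }n-1\text{ and }n,\text{ with norm at most }2^{-3n/8}.\tag{10}$$

Finally set
$$p_*=\frac{p+q}2,\qquad\mu=\frac1{p_*}-1,\qquad\alpha=\sqrt{p_*^{-2}-1},\qquad\varepsilon=\frac{\alpha}{(1-p_*)R}.$$
On $X=U\oplus Z$ define
$$A_0(u,\xi)=\sqrt\mu\,(\xi-\varepsilon Du),\qquad A_i(u,\xi)=(D_iu,R\xi_i),\quad i=1,\dots,13.\tag{11}$$
All targets embed isometrically into $Y=\ell^2$. Each $A_i$ has a nontrivial kernel, but their common kernel is trivial. We take $y_i=0$, so that $x^\dagger=0$, and $x_0=a_{m_0}\in R(A_{13}^*)$. We write $u^l$ for the $U$-component of $e^l$.

### 5.3. The multipliers

Let $m_0<m_1\le\infty$, and let $K_m$, $m_0\le m<m_1$, satisfy
$$1\le K_m\le Q_m,\qquad\sum_{m_0\le m<m_1}1/K_m\le\eta.\tag{12}$$
The cycles are divided into consecutive *epochs* $m=m_0,m_0+1,\dots$. An epoch $m<m_1$ consists of $P=P_m$ *stages* of $T$ cycles each. Here $T$ is a multiple of $4B^{2M+3}$ with
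$$2^m\le K_mPT\le2^{m+1}.\tag{13}$$
Such a $T$ exists for $m_0$ large.

Write the stage number $s\in\{1,\dots,P\}$ as $s=s_1M+s_2$, with $0\le s_1<M$ and $1\le s_2\le M$. Put $\nu=s_d$ for the group $(d,+)$ and $\nu=M-s_d$ for the group $(d,-)$. The *frequency* of a group is $F=B^{2\nu+3}$.

A switch in $\Sigma_m$ is *closed* if its rank is at most the number $\nu$ of its group, and *open* otherwise. For each $\iota$, exactly one of $(\iota,\pm)$ is closed. The closed switches with sign $+$ have total weight $s/P$. Moreover,
$$\|\psi_\sigma\|^2\le F/B\quad(\sigma\text{ closed}),\qquad\|\psi_\sigma\|^2\ge FB\quad(\sigma\text{ open}).\tag{14}$$

Identify the cycles of the stage with the $T$ consecutive subintervals of $[0,1]$ of length $1/T$. For each group, divide $[0,1]$ into $F$ equal periods, and each period into four quarters. We use the multiplier $K_m^2$ in two situations:

- during first quarters, for the group's equation of the first kind with the parity of $m$;
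- during third quarters, for the group's equation of the second kind.

All other multipliers equal $1$.

If $m_1<\infty$, we add a *final epoch* $m_1$ of $\lceil\eta2^{m_1}\rceil$ cycles. In it, equation 12 has multiplier $Q_{m_1}^2$ and all others have multiplier $1$.

Put $m'=\min\{m+1,m_1\}$.

**Lemma 5.3.** *For every cycle $l$ of epoch $m$,*
$$\|e^l\|\ge1/4,\qquad\|D_iu^l\|\ge\theta_{m'}/4\quad(i=1,\dots,13).$$

**Proof.** We construct $g_l\in U$, supported on levels $m$ and $m'$, with $\|g_l\|\le2$ and $\langle e^l,g_l\rangle\ge1/2$. This suffices because $\|D_iu\|\ge\|\Theta u\|$.

*Step 1: a path for one stage.* Fix stage $s$ of an epoch $m<m_1$. Let $f_s$ be the unit vector in the direction of $(1-\frac sP)a_m+\frac sPa_{m+1}$, and let $f_s^\perp=\frac sPa_m-(1-\frac sP)a_{m+1}$. For some $\beta=O(1/P)$,
$$f_{s-1}=f_s+\beta f_s^\perp+O(P^{-2}).$$
The definition of $V_m$ gives
$$\sum_{\sigma\text{ closed}}\sqrt{\omega_\sigma}\,\varphi_\sigma=f_s^\perp.\tag{15}$$

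Put $Bv_\iota=\sqrt{\omega_\iota}\langle a_m,f_s\rangle$ if $(\iota,+)$ is closed, and $Bv_\iota=-\sqrt{\omega_\iota}\langle a_{m+1},f_s\rangle$ otherwise. Then $v\in V_m$, since $\langle f_s^\perp,f_s\rangle=0$, and $\|v\|\le1/B$. The numbers $c_\sigma=\langle\varphi_\sigma,f_s+v\rangle$ vanish for closed switches. For open switches, $|c_\sigma|\le2\sqrt{\omega_\sigma}$.

For each group we define three continuous piecewise linear functions on $[0,1]$:

- $\chi_1$ starts at $0$, has slope $4$ on first quarters, and is constant on the other quarters;
- $\chi_2$ is defined in the same way with third quarters;
- $\chi_0$ equals $1$ on first quarters and at $t=1$, equals $0$ on third quarters, and is linear on the others.

Then $\chi_1(1)=\chi_2(1)=1$, and both $|\chi_1(t)-t|$ and $|\chi_1-\chi_2|$ are at most $1/F$. Using for each switch the functions of its group, set
$$g(t)=f_s+v+\beta\sum_{\text{closed}}\sqrt{\omega_\sigma}\big[(1-\chi_1)(\varphi_\sigma-\psi_\sigma)+(1-\chi_2)\psi_\sigma\big]+\sum_{\text{open}}\chi_0c_\sigma\frac{\psi_\sigma}{\|\psi_\sigma\|^2}.\tag{16}$$
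By (15), the part coming from closed switches equals
$$\beta(1-t)f_s^\perp+\beta\sum_{\text{closed}}\sqrt{\omega_\sigma}(t-\chi_1)\varphi_\sigma+\beta\sum_{\text{closed}}\sqrt{\omega_\sigma}(\chi_1-\chi_2)\psi_\sigma .$$
Since $F\ge B^3$, the middle term has norm $O(M/(PB^2))$. Its inner product with any $\varphi_\sigma$ is therefore $O(M/(PB))=O(\sqrt{\omega_\sigma}/P)$. Together with (14), this gives, for all $\sigma\in\Sigma_m$,
$$\langle\varphi_\sigma,g\rangle=c_\sigma+O(\sqrt{\omega_\sigma}/P),\qquad\langle\psi_\sigma,g\rangle=\chi_0c_\sigma+O(\sqrt{\omega_\sigma}/P).\tag{17}$$
The same formulas show that $\|g\|\le2$, $g(0)=f_{s-1}+O(P^{-2})$ and $g(1)=f_s+O(P^{-2})$.

Let $g_l$ be the value of $g$ at the left endpoint of the interval of cycle $l$. In the final epoch let $g_l=a_{m_1}$.

*Step 2: the terms $\lambda_{l,i}\|A_ig_l\|^2$.* The switches of levels $m\pm1$ act on $g_l$ only through $a_m$ and $a_{m+1}$. More distant switches do not act on it. Hence (17) gives $\|A_ig_l\|^2\le C2^{-m}$ for all $i$.

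If $\lambda_{l,i}=K_m^2$, only switches of level $m$ contribute. The terms with $c_\sigma$ then disappear, because $\chi_0=1$ on first quarters and $\chi_0=0$ on third quarters. So
$$\|A_ig_l\|^2\le C2^{-m}P^{-2}+4\theta_m^2\le C2^{-m}K_m^{-2}.$$
In the final epoch, $\|A_{12}g_l\|=\theta_{m_1}$. In all cases, therefore, $\lambda_{l,i}\|A_ig_l\|^2\le C2^{-m}$.

*Step 3: the increments.* By (16), the increment of $g$ over one cycle is a combination of the vectors $\varphi_\sigma-\psi_\sigma$ and $\psi_\sigma$. It thus has the form $\sum_iA_i^*J_{l,i}$.

A closed switch contributes an entry $O(2^{m/2}\sqrt{\omega_\sigma}/(PT))$ to $J_{l,i}$, and does so only when $\lambda_{l,i}=K_m^2$. By (14), an open switch contributes an entry $O(2^{m/2}\sqrt{\omega_\sigma}/(BT))$. Since $B\ge K_mP$, (13) yields
$$\lambda_{l,i}^{-1}\|J_{l,i}\|^2\le C2^m(K_mPT)^{-2}\le C2^{-m}.$$
By (10) and $\lambda_{l,i}\le P^2$, also $\|A_i^*J_{l,i}\|^2\le\lambda_{l,i}^{-1}\|J_{l,i}\|^2$. The mismatches at the ends of the stages, each of size $O(P^{-2})$, are put into $\zeta_l$.

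*Step 4: summation.* Each cycle of epoch $m$ contributes $O(2^{-m})$ to $\mathcal S$. By (12) and (13), $\mathcal S\le C\eta$ and $\sum\|\zeta_l\|\le C\eta$. Also $\langle e^1,g_1\rangle\ge1-C\eta$. Lemma 5.2 gives $\langle e^l,g_l\rangle\ge1-C\sqrt\eta\ge1/2$ for $\eta$ small. □

### 5.4. Verification of the range criterion

**Lemma 5.4.** *Each step of epoch $m$ changes $Du$ by at most $2^{-0.6m}$ in norm.*

**Proof.** *Step 1: weights.* For epoch $m$ define a diagonal operator $W$ on $U$. It multiplies level $n$ by $2^{-3n/4}$, except that $a_n$ is multiplied by $2^{-3(n-1)/4}$ when $n-m$ is odd. On $Z$, let $W$ act in the same way on each copy of $U$, and by $2^{-3n/4}$ on the remaining coordinates of level $n$. This defines $W$ on $X$ and on all targets in (11).

When $n-m$ is even, the vectors $a_n$, $a_{n+1}$ and the rest of level $n$ carry the same weight. Hence $A_iW=WA_i$, except for $i=0$ and for the equations of the first kind whose parity differs from that of $m$. These exceptional equations have multiplier $1$. Their commutators involve only the coefficients $2^{-n/2}\sqrt{\omega_\sigma}$ of $a_n$ and $a_{n+1}$. Therefore
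$$\|W^{-1}(A_iW^2-W^2A_i)(u,\xi)\|^2\le C_1\|\Gamma Wu\|^2 .$$
The constant $C_1$ does not depend on $c_0$, because $D_{13}$ commutes with $W$.

*Step 2: one cycle.* For a step $e\mapsto e^+=(u^+,\xi^+)$ we have $e-e^+=\lambda A_i^*A_ie^+$ with $\lambda\ge1$. Thus
$$\begin{aligned}\|We\|^2-\|We^+\|^2&=\|W(e-e^+)\|^2+2\lambda\langle A_ie^+,A_iW^2e^+\rangle\\&\ge\|W(e-e^+)\|^2+\|WA_ie^+\|^2-C_1\|\Gamma Wu^+\|^2.\end{aligned}$$
We sum this over cycle $l$. Write $e^{l+1}=(u',\xi')$, and let $\Delta$ be the sum of the terms $\|W(e-e^+)\|^2$. Then
$$\|\Gamma Wu^+\|^2\le2\|\Gamma Wu'\|^2+28\cdot2^{-m_0}\Delta.$$
Equation 13 is the last in the cycle, and $\xi_i$ does not change after step $i$. Hence
$$G_l:=\sum_i\|WA_ie^{l,i}\|^2\ge c_0^2\|\Gamma Wu'\|^2+R^2\|W\xi'\|^2.$$
With $R^2\ge2$, $c_0^2=56C_1+2$ and $m_0$ large, we obtain
$$\|We^l\|^2-\|We^{l+1}\|^2\ge\tfrac12G_l\ge\|\Gamma Wu'\|^2+\|W\xi'\|^2.\tag{18}$$

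*Step 3: decay.* The levels above $0.9m$ contribute at most $C2^{-1.35m}$ to $\|We^{l+1}\|^2$. So the right side of (18) is at least
$$2^{-0.9m}\big(\|We^{l+1}\|^2-C2^{-1.35m}\big).$$
The excess of $\|We^l\|^2$ over $C2^{-1.35m}$ is therefore divided by at least $1+2^{-0.9m}$ in each cycle.

An epoch $m<m_1$ has at least $2^m/P_m$ cycles, and $\|We^l\|\le1$. Hence $\|We\|^2=O(2^{-1.35m})$ at its end, with a constant independent of the earlier epochs. Passing to the next epoch changes the weights by a factor of at most $2^{3/4}$. The bound also holds for $e^1=a_{m_0}$. By (18), throughout every epoch,
$$\|We^l\|^2+G_l\le C2^{-1.35m}.$$

Finally, (10) implies $\|DD^*z\|\le C\|Wz\|$ for $z\in Z$. The difference $u-u^+$ equals $\lambda D_i^*D_iu^+$ for $i\ge1$, and $-\sqrt\mu\,\varepsilon D^*A_0e^+$ for $i=0$. Thus
$$\|D(u-u^+)\|\le CP_m^2\sqrt{G_l}\le2^{-0.6m}$$
for $m_0$ large. □

**Lemma 5.5.** *Put $\vartheta=(q-p)/4$. There is $c_*>0$, depending only on $p,q$, such that at every step of epoch $m$*
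$$\|A_ie_k\|\ge c_*\theta_{m'},\qquad p+\vartheta\le\frac{\|A_ie_{k+1}\|}{\|A_ie_k\|}\le q-\vartheta.$$

**Proof.** Here $o(1)$ denotes quantities that tend to zero uniformly as $m_0\to\infty$. The constants in $O(R^{-2})$ are independent of $R$.

Put $\varrho_i=\|D_iu^l\|$. We have $\theta_{m'}\ge2^{-(m+1)/2}/P_{m+1}$. Lemmas 5.3 and 5.4 therefore give $\|D_iu\|=(1+o(1))\varrho_i$ throughout cycle $l$, including its end.

Take $R$ with $(\alpha+2)R^{-2}\le\min\{1,\alpha/2\}$. We show by induction that, at the start of each cycle,
$$R\|\xi_i\|\le(\alpha+2)R^{-2}\varrho_i.\tag{19}$$
Initially $\xi=0$.

For equation 0, (19) shows that the residual is at least $\sqrt\mu\,\alpha\varrho_{13}/(2R)$. Since $A_0A_0^*=\mu(I+\varepsilon^2DD^*)$ and $\|D\|=o(1)$, the ratio of residuals is $p_*+o(1)$. The step satisfies $\xi^+=\xi-\mu(\xi^+-\varepsilon Du^+)$, that is,
$$R\xi_i^+=p_*R\xi_i+\alpha D_iu^+.$$
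Consequently
$$R\|\xi_i^+\|=(\alpha+O(R^{-2})+o(1))\varrho_i,\qquad R\|\xi_i^+\|\le(\alpha+1+o(1))\varrho_i.$$

In the rest of the cycle only step $i$ changes $\xi_i$. It divides $\xi_i$ by $1+\lambda R^2>R^2$, which proves (19) for the next cycle. The residual of equation $i\ge1$ before its step is
$$\big(\sqrt{1+\alpha^2}+O(R^{-2})+o(1)\big)\varrho_i,$$
and after its step it is $(1+O(R^{-2})+o(1))\varrho_i$. Since $\sqrt{1+\alpha^2}=1/p_*$, the ratio is within $\vartheta$ of $p_*$ for $R$ and $m_0$ large. The lower bounds follow from lemma 5.3. □

### 5.5. Proof of theorem 5.1

Let $H_*=H(0)$ in case (a) and $H_*=\sup_jH(\delta^{(j)})$ in case (b). Put
$$\gamma=\max\{1,8H_*/\eta\},\qquad\ell_m=2^{\lfloor(m-m_0)/2\rfloor}.$$
We use the operators $\gamma A_i$ and divide all prescribed multipliers by $\gamma^2$. This leaves the iterates unchanged and multiplies the residuals by $\gamma\ge1$.

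By (A3) and Cauchy condensation,
$$\sum_{n=m_0}^{m}\Lambda_{\ell_n}^{-1/2}\le4\sum_{l\le\ell_m}\frac1{l\sqrt{\Lambda_l}}\le4H_*\qquad\text{whenever }\delta^2\ell_m\le1.\tag{20}$$
Choose
$$K_m=\min\{Q_m,\gamma\Lambda_{\ell_m}^{1/2}\}.$$
Then (12) holds, provided that $\sum1/Q_n\le\eta/2$ and that (20) applies to the epochs used. By (13), epoch $m$ does not begin before cycle $\ell_m$. So the multipliers of each epoch $m<m_1$ respect the cut-offs.

*(a)* Take $Q_n=P_n$ and $m_1=\infty$. By lemma 5.5, every step is active and its multiplier satisfies (4). By lemma 5.3, $\|x_k\|\ge1/4$ for all $k$. By (5) and (7), a strong limit would solve (1) and hence be zero. So no strong limit exists.

*(b) Step 1: the system.* Fix $C_2\ge1$ with $c_*C_2>\max\{\tau,1/\vartheta\}$. For large $j$, let $n_j$ be the largest positive integer with $2^{-n_j/2}/n_j\ge C_2\delta^{(j)}$. Pass to a subsequence along which the $n_j$ increase strictly, $n_j\ge2m_0$, and $\sum1/n_j\le\eta/16$. Define
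$$\theta_n=\max\Big(\{2^{-n/2}/P_n\}\cup\{2^{-n_j/2}/n_j:\ n_j\ge n\}\Big),\qquad Q_n=2^{-n/2}/\theta_n.$$
Then $\theta_n$ is nonincreasing, $1\le Q_n\le P_n$, $Q_{n_j}=n_j$, and
$$\sum_n1/Q_n\le\sum_n1/P_n+4\sum_j1/n_j\le\eta/2.$$

Add a copy of $\ell^2$, indexed by $n\ge m_0$, to $X$ and to the target of equation 12. On this copy, equation 12 acts by $\operatorname{diag}(\gamma\theta_n)$ and the other equations vanish. We still have $x^\dagger=0$. The system does not depend on $j$.

*Step 2: admissibility.* Fix $j$, and put $\delta=\delta^{(j)}$ and $m_1=n_j$. Then
$$C_2\delta\le\theta_{m_1}\le3C_2\delta,\qquad\ell_{m_1}\le1/\delta.$$
So (20) applies for $m\le m_1$. It also gives $\frac12m_1\Lambda_{\ell_{m_1}}^{-1/2}\le4H_*$. Hence the multiplier $m_1^2/\gamma^2$ of the final epoch respects the cut-off as well.

Let $y_{12}^\delta$ be $\delta$ times the $m_1$th unit vector of the new copy of $\ell^2$. Let the other data be zero, and take $\delta_i=\delta$ for all $i$.

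The new coordinates evolve independently of the old ones. The $m_1$th new coordinate $\tilde x$ starts at zero. A step for equation 12 with multiplier $\lambda$ moves it towards $\delta/(\gamma\theta_{m_1})$, dividing the distance by $1+\lambda\gamma^2\theta_{m_1}^2$. Thus $\tilde x$ is nondecreasing, and it adds at most $\delta$ to any residual norm.

Let $r$ and $b$ be the residual norms before and after a prescribed step, without this contribution. Lemma 5.5 gives $r>\tau\delta$ and $\vartheta r\ge\delta$. Therefore
$$p(r+\delta)+(1-p)\delta\le b,\qquad b+\delta\le qr.$$
So all prescribed steps are active and satisfy (4).

*Step 3: the error.* In the final epoch, $\lambda\gamma^2\theta_{m_1}^2=2^{-m_1}$ during at least $\eta2^{m_1}$ cycles. At its end,
$$\tilde x\ge(1-2^{-\eta})\frac{\delta}{\gamma\theta_{m_1}}\ge\frac{1-2^{-\eta}}{3\gamma C_2}.$$
Continue with any admissible multipliers until the algorithm stops. Since $\tilde x$ cannot decrease, this constant is a lower bound for $\|x_{k_*}-x^\dagger\|$, independent of $j$. □

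**Remark 5.6.** For $N=14$ and $C_A$ sufficiently large, the order $\lambda_{\max}^{-1/2}$ of the exponent in theorem 4.2 cannot be improved while $c$ remains independent of $\lambda_{\max}$. Suppose that the estimate held with an exponent $\kappa(\lambda_{\max})$ such that $\kappa(\lambda_j)\sqrt{\lambda_j}\to\infty$ for some $\lambda_j\to\infty$. With cut-offs $\lambda_j$ and noise levels $\delta^{(j)}=\exp(-\sqrt{\lambda_j})$, the errors would tend to zero. But $H(\delta^{(j)})\le3$, so theorem 5.1(b) gives a counterexample. Its operator norms are bounded in terms of $p,q$.

## 6. Conclusions

We have characterized the nondecreasing cut-offs for which the rriTK method converges for exact data, and those for which it is a regularization method. Both statements concern all consistent linear systems and all admissible multipliers. Both are governed by the single quantity $H(\delta)$.

Sufficiency holds for every $N$. The counterexamples use 14 equations, noncompact operators and a particular selection of multipliers within the range. We have not decided whether larger cut-offs are possible for $2\le N\le13$, for compact operators, or for a specific rule of selection within the range.
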